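# Broximal Gradient Descent: The Price of a Radius That Only Shrinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Richtárik equip broximal gradient descent (BGD) with a halving rule that reads only objective values and never enlarges the radius. It attains their rates for smooth problems, but they do not obtain the $\mathcal O(1/\sqrt K)$ rate under bounded subgradients. We ask whether any rule of this kind can attain both, and determine the exact trade-off. If such a rule converges at the rate $\mathcal O(K^{-p})$, $p>1$, on smooth strongly convex problems, then its worst-case error under bounded subgradients is $\Omega(K^{-1/(p+1)})$. If it converges linearly, that error is $\Omega(1/\sqrt{\ln K})$. A guarded halving rule matches both bounds, whereas the worst-case error of the original rule need not tend to zero. The trade-off disappears when the radius may grow: a rule with occasional resets attains the $\mathcal O(1/\sqrt K)$, $\mathcal O(1/K)$ and linear rates together, with no problem constant as input. The analysis uses two master theorems. One shows that $n$ steps with little progress certify an error of $\mathcal O(1/\sqrt n)$, however fast the radius shrinks. The other shows that $n$ values observed on a one-dimensional problem certify no more.

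## 1 Introduction

We study the convex composite problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\tag{1}$$
with $f$ convex and differentiable and $g$ proper, closed and convex. We assume that a minimizer $x_\star$ exists, and write $F_\star:=F(x_\star)$.

**Broximal gradient descent.** The method of Qian and Richtárik [1] replaces the stepsize of proximal gradient descent by a radius $t_k>0$:
$$x_{k+1}\in\operatorname*{argmin}_{\|z-x_k\|\le t_k}M_k(z),\qquad M_k(z):=f(x_k)+\langle\nabla f(x_k),z-x_k\rangle+g(z).\tag{2}$$
It extends the constrained method of [2], and for $g\equiv0$ it is normalized gradient descent.

**The halving rule.** The rule proposed in [1] keeps the radius $t$ fixed for $T$ iterations, and then halves it if $F$ has fallen by less than $cTt^2$. For any $t_0$, $T$ and $c$, it gives an $\mathcal O(1/K)$ rate for smooth convex $f$ and a linear rate for smooth strongly convex $f$, both for the last iterate. The comparison table of [1] lists one exception: the $\mathcal O(1/\sqrt K)$ rate under bounded subgradients. This suggests the following question.

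> If a rule sees only objective values and can only shrink the radius, how much speed on smooth problems is compatible with a guarantee on nonsmooth ones?

Fast convergence requires small radii. A monotone rule cannot undo a reduction, so the values it has seen must justify each one. The question is therefore how much objective values can certify.

**Related work.** Geometrically shrinking normalized steps go back to Shor [3] and Goffin [4]. Their ratio must match the conditioning of the problem, or the iterates may stall. The level method analyzed by Goffin and Kiwiel [5] reduces its control parameter only after a long path with insufficient descent, and the guard in Section 5 is in that spirit.

For BGD, the backtracking rule of [2] and the adaptive rule of [6] use a smoothness bound, and the universal Hölder rates of [7] concern Polyak-type radii. Other methods adapt to unknown smoothness or growth, often with acceleration, through line searches [8], parallel copies [9], or bundles of gradients [10]. They use more than a scalar radius driven by objective values, so our lower bounds do not apply to them. We know of no earlier trade-off for value-driven radius rules, and of no earlier rule of this type that attains all three convex rates.

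Two proof ideas are borrowed. Reference points that are convex combinations of past iterates appear in the last-iterate analysis of Zamani and Glineur [11]. Revealing one new coordinate per query is the resisting-oracle technique of Nemirovski and Yudin [12].

*Table 1: Radius rules that read only objective values ($p>1$).*

| Rule | Radius may grow | Smooth, strongly convex | Bounded subgradients, worst case |
|---|---|---|---|
| Halving [1] | no | linear | $\Omega(1)$ (Theorem 4.3) |
| Any monotone rule | no | if $\mathcal O(K^{-p})$ | then $\Omega(K^{-1/(p+1)})$ |
| Any monotone rule | no | if linear | then $\Omega(1/\sqrt{\ln K})$ |
| Guarded, polynomial floor | no | $\mathcal O(K^{-p})$ | $\mathcal O(K^{-1/(p+1)})$ |
| Guarded, geometric floor | no | linear | $\mathcal O(1/\sqrt{\ln K})$ |
| Halving with resets | yes | linear | $\mathcal O(1/\sqrt K)$ |

**Contributions.**

- **Master theorems for shrinking radii.** Theorem 3.1 turns the one-step theorem of [1] into an error certificate that survives arbitrary reductions of the radius. Theorem 3.2 reproduces the values of a one-dimensional run on a problem with a hidden gap.
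- **A sharp trade-off.** Theorem 4.1 applies to every deterministic monotone rule, and Theorem 5.1 matches it. In particular, a monotone rule with the $\mathcal O(1/\sqrt K)$ guarantee cannot attain $\mathcal O(K^{-p})$ on all smooth strongly convex problems for any $p>1$.
- **One rule for all three rates.** Theorem 6.1 removes the exception in [1], on bounded domains, by letting the radius grow occasionally. No step is rejected.

## 2 Notation, Assumptions, and Radius Rules

**Notation.** The norm is Euclidean, and $\Delta_k:=F(x_k)-F_\star$. The *normalized progress* between iterations $a\le k$ is
$$A_{a,k}:=\sum_{j=a}^{k-1}\frac{F(x_j)-F(x_{j+1})}{t_j}.$$
Given $c>0$, step $k$ is *poor* if $F(x_k)-F(x_{k+1})<ct_k^2$.

**Problem classes.** The class $\mathcal S$ consists of the problems (1) in which $f$ is $L$-smooth and $\mu$-strongly convex for some $0<\mu\le L$. Rates on $\mathcal S$ refer to the last iterate, as in [1, Theorem 6.3]. Their constants may depend on the problem and on $x_0\in\operatorname{dom}g$.

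The class $\mathcal N(G,D)$ consists of the problems, in any dimension, that satisfy the following assumption.

**Assumption 2.1.** (i) At every $x\in\operatorname{dom}g$ there is $s\in\partial g(x)$ with $\|\nabla f(x)+s\|\le G$. (ii) The diameter of $\operatorname{dom}g$ is at most $D$.

Part (i) is the hypothesis of [1, Theorem 5.6]. It makes $F$ $G$-Lipschitz on $\operatorname{dom}g$, and gives
$$F(x_k)-G\|z-x_k\|\le M_k(z)\le F(z)\qquad\text{for all }z.\tag{3}$$

**Radius rules.** A *rule* is an arbitrary sequence of deterministic maps
$$(F(x_0),\dots,F(x_k))\mapsto t_k>0.$$
It is *monotone* if $t_{k+1}\le t_k$ always holds. The constant, decaying, geometric, adaptive and halving rules of [1] are monotone. The worst-case error of a rule is
$$e_K(G,D):=\sup\ \min_{0\le k\le K}\Delta_k,$$
where the supremum is over all problems in $\mathcal N(G,D)$ and all runs of (2) on them.

We use the following result of [1].

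**Lemma 2.2** ([1, Theorem 3.1]). *Let $y\in\operatorname{dom}g$ satisfy $M_k(x_{k+1})>M_k(y)$. Then $\|x_{k+1}-x_k\|=t_k$, there is $\lambda>0$ with $\lambda(x_k-x_{k+1})\in\partial M_k(x_{k+1})$, and*
$$\|x_{k+1}-y\|^2<\|x_k-y\|^2-t_k^2.$$

## 3 Master theorems

Summing Lemma 2.2 for a fixed $y$ credits step $k$ with $t_k^2$, so late steps count for almost nothing when the radii shrink quickly. In the next theorem all steps count equally.

**Theorem 3.1.** *Let Assumption 2.1(i) hold. Suppose that $t_a\ge t_{a+1}\ge\dots\ge t_{a+n-1}$, and that $A_{a,k}\le b$ for $a\le k<a+n$. Then*

*(i) $F(x_a)-F(y)\le(G+b)\,t_a$ for every $y\in\operatorname{dom}g$ with $\|y-x_a\|\le\sqrt n\,t_a$;*

*(ii) $\Delta_a\le(G+b)\max\{t_a,\ \|x_a-x_\star\|/\sqrt n\}$.*

Only the first radius appears in the conclusion. Whenever the radius shrinks, the proof pulls the reference point toward the iterate by the same factor. This preserves their distance in units of the radius. By convexity, it does not reduce their difference in value in those units.

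The second theorem goes in the opposite direction.

**Theorem 3.2.** *Let $\varphi:\mathbb R\to\mathbb R$ be differentiable and strictly convex, with minimizer $y_\star$. Let $y_0,y_1,\dots$ be BGD iterates on $\varphi$, with $g\equiv0$ and nonincreasing radii, none of them equal to $y_\star$. Put*
$$Y:=\max\{|y_0-y_\star|,t_0\},\qquad H:=64\max_{|y-y_\star|\le Y}|\varphi'(y)|.$$
*For every $n\ge1$ there are unit vectors $u_0,\dots,u_{n-1}\in\mathbb R^{n+1}$ such that, with $z_0:=0$ and $z_{k+1}:=z_k-t_ku_k$,*

*(i) $\varphi(y_i)+H\langle u_i,z_j-z_i\rangle<\varphi(y_j)$ for all distinct $i,j<n$;*

*(ii) some $v$ with $\|v\|=2\sqrt n$ satisfies $\langle u_i,v\rangle\ge1$ for all $i<n$;*

*(iii) $\|z_j\|^2\le Y^2+\sum_{k<n}t_k^2$ for all $j<n$.*

By (i), the maximum of these $n$ affine functions shows a rule exactly the values of $\varphi$. By (ii), that maximum drops by a further $H/(2\sqrt n)$ within unit distance. So even values that converge geometrically are consistent with a gap of order $1/\sqrt n$.

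## 4 Lower bounds for monotone rules

**Theorem 4.1.** *For every monotone rule there are a function $\varphi\in C^2(\mathbb R)$ with $\frac12\le\varphi''\le\frac32$ and a starting point with the following property. Let $\tau$ be a positive nonincreasing sequence with $\sum_n\tau(n)^2<\infty$, and suppose that BGD on $\varphi$ satisfies $\Delta_{n-1}\le\tau(n)^2$ for all $n\ge1$. Then there are $G,D>0$ such that, for all $n\ge1$,*
$$e_K(G,D)\ge\frac{G}{2\sqrt n}\qquad\text{whenever}\qquad K\le\frac{\sqrt n}{4\tau(n)}.$$
*In the hard instances, $f$ is $C^\infty$, $g$ is the indicator of a ball, and every BGD step is unique.*

The hard instance imitates $\varphi$ for $n$ iterations, after which the rule is committed to radii of order $\tau(n)$. Closing the hidden gap then takes a path of length of order $\sqrt n$.

**Corollary 4.2.** *Consider a monotone rule.*

*(i) If $\Delta_K=\mathcal O(K^{-p})$ on every problem in $\mathcal S$, where $p>1$, then $e_K(G,D)=\Omega(K^{-1/(p+1)})$ for some $G,D$.*

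*(ii) If it converges linearly on every problem in $\mathcal S$, then $e_K(G,D)=\Omega(1/\sqrt{\ln K})$ for some $G,D$.*

Part (ii) applies to the halving rule of [1]. For that rule, more is true.

**Theorem 4.3.** *For the halving rule with any parameters $t_0$, $T$ and $c$, and for every $K$,*
$$e_K(8cTt_0,\ 10Tt_0)\ge4cTt_0^2.$$

## 5 A monotone rule that matches the lower bounds

Fix $t_0,c,b>0$ and a positive nonincreasing *floor* $\tau$ with $\tau(n)\le t_0/\sqrt n$. The following rule halves the radius after poor steps, subject to the floor. It lowers the floor only when Theorem 3.1 certifies a smaller error.

**Guarded halving.** Start with *anchor* $a=0$ and *level* $n=1$. After step $k$, do the following in order.

1. If step $k$ is poor and $t_k/2\ge\tau(n)$, set $t_{k+1}=t_k/2$. Otherwise set $t_{k+1}=t_k$.
2. If $A_{a,k+1}>b$, set $a\leftarrow k+1$. Otherwise, if $k+1-a=n$, set $a\leftarrow k+1$ and $n\leftarrow2n$.

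The steps between consecutive anchors form a *window*. It is *productive* if it ends through the first test in item 2, and *stagnant* if it ends through the second. For a problem in $\mathcal S$, define
$$B:=\frac{(2c+L)^2}{2\mu}+\frac L2,\qquad N:=\Big\lfloor\frac{4B}{c}\Big\rfloor+1.\tag{4}$$
For $c=L/2$ we have $N\le16L/\mu+5$.

**Theorem 5.1.** *Guarded halving has the following guarantees.*

*(i) There is $C$, depending only on $G,D,t_0,c,b$, such that for all $n\ge1$,*
$$e_K(G,D)\le\frac C{\sqrt n}\qquad\text{whenever}\qquad K\ge\frac{C\sqrt n}{\tau(n)}.$$

*(ii) On every problem in $\mathcal S$, for all sufficiently large $K$,*
$$\Delta_K\le16B\max\big\{\tau(\lceil K/8\rceil)^2,\ t_0^2\,4^{-K/(8N)}\big\}.$$

Taking $\tau(n)=t_0n^{-p/2}$ and $\tau(n)=t_02^{-n}$ shows that Corollary 4.2 is sharp up to constant factors.

**Corollary 5.2.** *For each $p\ge1$, some monotone rule has $\Delta_K=\mathcal O(K^{-p})$ on $\mathcal S$ and $e_K(G,D)=\mathcal O(K^{-1/(p+1)})$ for all $G,D$. Some monotone rule converges linearly on $\mathcal S$ and has $e_K(G,D)=\mathcal O(1/\sqrt{\ln K})$ for all $G,D$.*

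## 6 Radii that may grow

A rule that may enlarge the radius can shrink it freely, and recover if the certificate fails.

**Halving with resets.** Fix $t_0,c,b>0$, and divide the iterations into consecutive epochs of lengths $n=1,2,4,\dots$. There are two kinds of epoch, and the first epoch is constant.

- A *constant* epoch uses the radius $t_0/\sqrt n$ throughout. It is followed by a halving epoch.
- A *halving* epoch inherits the current radius and halves it after every poor step. With $a$ its first index, it is *stagnant* if $A_{a,k}\le b$ for $a\le k<a+n$. It is followed by a halving epoch if it is stagnant, and by a constant epoch otherwise.

**Theorem 6.1.** *For any $t_0,c,b>0$, halving with resets satisfies*

*(i) $e_K(G,D)=\mathcal O(1/\sqrt K)$ for all $G,D$;*

*(ii) $\min_{k\le K}\Delta_k=\mathcal O(1/K)$ if $f$ is $L$-smooth and $\operatorname{dom}g$ is bounded;*

*(iii) $\Delta_K=\mathcal O(4^{-K/N})$ on every problem in $\mathcal S$, with $N$ as in (4).*

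On $\mathcal S$ only finitely many resets occur, which is why (iii) holds for the last iterate. By Corollary 4.2, no monotone rule satisfies both (i) and (iii).

## 7 Conclusion

The missing rate of the halving rule cannot be recovered, with its linear rate intact, by any other test on objective values while the radius only shrinks. For such rules, the exponent $p\ge1$ on smooth strongly convex problems permits exactly the exponent $1/(p+1)$ under bounded subgradients. Allowing the radius to grow removes the conflict.

The lower bounds concern deterministic rules, and use instances whose dimension grows with $K$. The upper bounds under bounded subgradients assume a bounded domain, and we have not optimized their constants. Randomized rules and fixed dimension remain open.

## Appendix A: Proofs for the master theorems

### A.1 Proof of Theorem 3.1

(i) Suppose that $F(x_a)-F(y)>(G+b)t_a$. The radius $t_{a+n}$ plays no role in the statement, so take it equal to $t_{a+n-1}$. Define $y_a:=y$ and
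$$y_{k+1}:=x_{k+1}+\frac{t_{k+1}}{t_k}(y_k-x_{k+1}),\qquad E_k:=\frac{F(x_k)-F(y_k)}{t_k}.$$
Since $t_{k+1}\le t_k$, the point $y_{k+1}$ is a convex combination of $x_{k+1}$ and $y_k$. Convexity of $F$ gives
$$E_{k+1}\ge\frac{F(x_{k+1})-F(y_k)}{t_k}=E_k-\frac{F(x_k)-F(x_{k+1})}{t_k}.$$
Hence $E_k\ge E_a-A_{a,k}>G$ for $a\le k<a+n$. For these $k$, (3) yields
$$M_k(x_{k+1})\ge F(x_k)-Gt_k>F(y_k)\ge M_k(y_k).$$
Lemma 2.2 therefore applies with the reference point $y_k$:
$$\frac{\|x_{k+1}-y_{k+1}\|^2}{t_{k+1}^2}=\frac{\|x_{k+1}-y_k\|^2}{t_k^2}<\frac{\|x_k-y_k\|^2}{t_k^2}-1.$$
This ratio is at most $n$ at $k=a$, so it is negative after $n$ steps, a contradiction.

(ii) We may assume $x_a\ne x_\star$. Apply (i) to $y=x_a+\theta(x_\star-x_a)$, where $\theta=\min\{1,\sqrt n\,t_a/\|x_a-x_\star\|\}$. By convexity, $\theta\Delta_a\le F(x_a)-F(y)\le(G+b)t_a$. ∎

### A.2 Proof of Theorem 3.2

Translate so that $y_\star=0$ and $\varphi(0)=0$, and put $\Phi_k:=\varphi(y_k)>0$. Since $y_{k+1}=y_k-t_k\operatorname{sign}y_k$, all iterates lie in $[-Y,Y]$.

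**Step 1: Runs and slopes.** A *run* is a maximal set of consecutive indices in $\{0,\dots,n-1\}$ on which $y_k$ has constant sign. Let $a(k)$ be the first index of the run containing $k$, and put $t_{-1}:=Y$.

A run starting at $a$ has $|y_a|\le t_{a-1}$. Its steps other than the last have total length less than $|y_a|$, and its last step has length at most $t_{a-1}$. Thus
$$\sum_{l\in\text{run}}t_l\le2t_{a-1}.\tag{5}$$

Define $s_k:=(\Phi_k-\Phi_{k+1})/t_k$ if $y_ky_{k+1}>0$, and $s_k:=\Phi_k/t_k$ otherwise. This is the secant slope, over $[|y_k|-t_k,|y_k|]$, of the convex function $r\mapsto\varphi(\max\{r,0\}\operatorname{sign}y_k)$. Hence $0<s_k\le H/64$, and $s_k$ strictly decreases within a run. Moreover,
$$\Phi_k\le s_k\,t_{a(k)-1}.\tag{6}$$
Indeed, $\Phi_k=s_kt_k$ if the step crosses zero, and otherwise $\Phi_k\le s_k|y_k|$ by convexity.

**Step 2: The directions.** Let $\mathbf e_{-1},\dots,\mathbf e_{n-1}$ be an orthonormal basis, and denote coordinates by superscripts. Set
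$$\alpha_k:=\sqrt{s_k/H}\le\tfrac18,\qquad\beta_k:=\sqrt{1-\alpha_k^2}\ge\tfrac34,\qquad u_k:=\beta_k\mathbf e_k-\alpha_k\mathbf e_{a(k)-1}.$$
The vector $v:=2\sum_{i=0}^{n-1}\mathbf e_i$ satisfies $\langle u_i,v\rangle\ge2(\beta_i-\alpha_i)\ge1$, which proves (ii).

Coordinate $i\ge0$ is lowered by $\beta_it_i$ at step $i$. The only other steps that change it belong to a run starting at $i+1$, and by (5) they raise it by at most $t_i/4$ in total. Therefore
$$z_j^{(i)}=0\quad(j\le i),\qquad -t_i\le z_j^{(i)}\le-t_i/2\quad(j>i).\tag{7}$$
Likewise $0\le z_j^{(-1)}\le Y/4$. This proves (iii).

**Step 3: The inequalities.** We must show that $H\langle u_i,z_i-z_j\rangle>\Phi_i-\Phi_j$. With $a=a(i)$,
$$H\langle u_i,z_i-z_j\rangle=-H\beta_iz_j^{(i)}+H\alpha_i\big(z_j^{(a-1)}-z_i^{(a-1)}\big).$$

*Case $j>i$.* The first term is positive by (7). The second equals $\sum_l\sqrt{s_is_l}\,t_l\ge\sum_ls_lt_l$, summed over the indices $i\le l<j$ in the run of $i$. The last sum is $\Phi_i-\Phi_j$ if $j$ lies in that run, and $\Phi_i$ otherwise.

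*Case $a\le j<i$.* The first term vanishes, and the second is
$$-\sum_{l=j}^{i-1}\sqrt{s_is_l}\,t_l>-\sum_{l=j}^{i-1}s_lt_l=\Phi_i-\Phi_j.$$

*Case $j<a$.* The first term vanishes. Since $H\alpha_i=s_i/\alpha_i\ge8s_i$, (7) and (6) show that the second is at least $4s_it_{a-1}\ge\Phi_i>\Phi_i-\Phi_j$. ∎

## Appendix B: Proofs for Section 4

We use a standard smoothing fact. Let $h$ be a maximum of finitely many affine functions, and fix finitely many points at each of which exactly one piece is active. For any $\epsilon>0$, convolution with an even $C^\infty$ probability density of small enough support gives a convex $C^\infty$ function $\tilde h$ such that:

- $h\le\tilde h\le h+\epsilon$ everywhere;
- $\tilde h=h$ near the chosen points;
- every gradient of $\tilde h$ is a convex combination of the slopes of $h$.

### B.1 Proof of Theorem 4.1

**Step 1: A run that never hits the minimizer.** Run the rule on $y^2/2$ from $y_0=1$. Whenever the current function has zero derivative at $y_k$, modify it before reporting the value at $y_k$. To do so, add a smooth function of $C^2$ norm at most $2^{-k-2}$, with nonzero derivative at $y_k$ and with compact support avoiding $y_0,\dots,y_{k-1}$. This is possible because the derivative is nonzero at the earlier iterates, so they differ from $y_k$.

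No modification affects earlier values or derivatives. The limit is a $C^2$ function $\varphi$ with $|\varphi''-1|\le\frac12$, on which no iterate equals the minimizer $y_\star$.

Let $\varphi_\star:=\varphi(y_\star)$, $\Phi_k:=\varphi(y_k)-\varphi_\star$ and $S:=\sum_n\tau(n)^2$. Strong convexity gives $|y_k-y_\star|\le2\tau(k+1)$. Hence, in this run,
$$t_k\le4\tau(k+1),\qquad\Phi_{n-1}\le\tau(n)^2\le S/n.\tag{8}$$

**Step 2: The imitation.** Fix $n$ and $K\le\sqrt n/(4\tau(n))$, so that $Kt_{n-1}\le\sqrt n$. Take $Y,H,u_i,z_i,v$ from Theorem 3.2, and put
$$\delta:=1/\sqrt n,\qquad G_1:=\sqrt2H,\qquad G:=2H.$$
Let $0<\epsilon<H/(K+1)$ be small, and write $\eta_k:=-\epsilon\sum_{l<k}t_l$. For $k<n$, compute $\eta_k$ from the radii of the run on $\varphi$. On $\mathbb R^{n+1}\times\mathbb R$ define
$$h_1(\xi,w):=\max\Big\{G_1\delta w,\ \max_{i<n}\big[\Phi_i-\eta_i+G_1\langle u_i,\xi-z_i/\sqrt2\rangle\big]\Big\}.$$
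For small $\epsilon$, Theorem 3.2(i) and $\Phi_i>0$ show that piece $i$ is the only active piece at $(z_i/\sqrt2,0)$. Let $\tilde h_1$ be a smoothing that preserves these $n$ points. Then
$$\|\nabla\tilde h_1\|\le G_1,\qquad0\le\partial_w\tilde h_1\le G_1\delta.$$

**Step 3: The trajectory and the objective.** Work in $\mathbb R^{n+1}\times\mathbb R\times\mathbb R^{K+1}$, with $x=(\xi,w,\zeta)$ and $x_0=0$. At $x_k$, report to the rule the value
$$F_k:=\varphi_\star+\tilde h_1(\xi_k,w_k)+\eta_k,$$
and obtain $t_k$, which determines $\eta_{k+1}$. Then set
$$q_k:=\big(\nabla\tilde h_1(\xi_k,w_k),\,G_1\mathbf e_k\big),\qquad x_{k+1}:=x_k-t_k\,q_k/\|q_k\|,$$
where $\mathbf e_0,\dots,\mathbf e_K$ is the standard basis of the last factor. Note that $G_1\le\|q_k\|\le G$.

By induction, for $k<n$ we have $(\xi_k,w_k)=(z_k/\sqrt2,0)$ and $F_k=\varphi(y_k)$. The radii $t_0,\dots,t_{n-1}$ therefore agree with those on $\varphi$. By monotonicity, all later radii are at most $t_{n-1}$.

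Now define $h_2(\zeta):=\max_{0\le l\le K}\{G_1\zeta^{(l)}+\eta_l\}$. At $\zeta_k$, piece $k$ has the value $\eta_k$, and a piece $l>k$ has the value $\eta_l<\eta_k$. For $l<k$ we have $\zeta_k^{(l)}\le-t_l/\sqrt2$, so piece $l$ is at most
$$\eta_l-Ht_l<\eta_l-\epsilon Kt_l\le\eta_k.$$
Thus only piece $k$ is active at $\zeta_k$. Let $\tilde h_2$ be a smoothing that preserves $\zeta_0,\dots,\zeta_K$, and put
$$f(\xi,w,\zeta):=\varphi_\star+\tilde h_1(\xi,w)+\tilde h_2(\zeta).$$
This function is convex, $C^\infty$ and $G$-Lipschitz, with $f(x_k)=F_k$ and $\nabla f(x_k)=q_k$.

**Step 4: The gap.** The coordinate $w$ is unchanged during the first $n$ steps, and each later step lowers it by at most $\delta t_{n-1}$. Hence $w_k\ge-\delta Kt_{n-1}\ge-1$, and
$$f(x_k)\ge\varphi_\star-G_1\delta-\epsilon Kt_0\qquad(k\le K).$$
Put $\Lambda:=3+S/G_1$ and
$$\bar x:=\big(z_{n-1}/\sqrt2-\Lambda\delta v,\ -\Lambda,\ 0\big).$$
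Moving from $(z_{n-1}/\sqrt2,0)$ to the first two components of $\bar x$ lowers every piece of $h_1$ by at least $G_1\Lambda\delta$, by Theorem 3.2(ii). Since $\Phi_{n-1}\le S\delta$ by (8), and $h_2(0)=0$,
$$f(\bar x)\le\varphi_\star-3G_1\delta+\epsilon(nt_0+2).$$
For $\epsilon$ small enough, $f(x_k)-f(\bar x)\ge G_1\delta\ge G/(2\sqrt n)$ for all $k\le K$.

**Step 5: A domain of fixed diameter.** Theorem 3.2(iii) and (8) give $\|\bar x\|\le\sqrt{Y^2+16S}+3\Lambda$. Since $f(x_k)>f(\bar x)$, convexity gives $\langle q_k,x_k-\bar x\rangle>0$, and so
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2+t_k^2.$$
Also, by (8),
$$\sum_{k<K}t_k^2\le16S+Kt_{n-1}^2\le16S+4\sqrt S.$$
All iterates therefore lie in a ball around $\bar x$ whose diameter $D$ is independent of $n$ and $K$. Let $g$ be its indicator. Each $x_{k+1}$ is feasible and uniquely minimizes $\langle q_k,\cdot\rangle$ over $\|z-x_k\|\le t_k$, so it is the unique BGD step. The problem belongs to $\mathcal N(G,D)$ and has $F_\star\le f(\bar x)$. ∎

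### B.2 Proof of Corollary 4.2

The function $\varphi$ of Theorem 4.1 defines a problem in $\mathcal S$. In case (i), the theorem applies with $\tau(n)=Cn^{-p/2}$ for some $C$, and we take $n=\lceil(4CK)^{2/(p+1)}\rceil$. In case (ii), it applies with $\tau(n)=C\rho^n$ for some $\rho<1$, and $n=\mathcal O(\ln K)$ suffices. ∎

### B.3 Proof of Theorem 4.3

We build an instance on which the radii are $t_k=t_02^{-\lfloor k/(2T)\rfloor}$. Put
$$\delta^2:=\frac1{8T},\qquad\nu:=\sqrt{1+\delta^2},\qquad H:=4cTt_0.$$
With $\mathbf e_{-1},\dots,\mathbf e_K$ orthonormal, let $u_k:=(2\mathbf e_k-\mathbf e_{k-1})/\sqrt5$, $z_0:=0$ and $z_{k+1}:=z_k-t_ku_k/\nu$. Neighboring vectors $u_k$ have inner product $-2/5$, and all other pairs are orthogonal. Since the radii are nonincreasing,
$$\nu\langle u_i,z_i-z_j\rangle\ge\tfrac25t_i\qquad(j\ne i).$$

Let $\sigma_k:=t_k/4$ if $2T$ divides $k$, and $\sigma_k:=0$ otherwise. In
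$$h(z):=\max_{0\le k\le K}\{\sigma_k/\nu+\langle u_k,z-z_k\rangle\},$$
only piece $k$ is active at $z_k$. Smooth $h$ while preserving these points, and set $f(w,z):=H(\delta w+\tilde h(z))$. Normalized steps from the origin with the radii $t_k$ give
$$f(x_k)=\frac H\nu\Big(\sigma_k-\delta^2\sum_{l<k}t_l\Big).$$

Consider the $2T$ steps with a given radius $t$. The first $T$ lower $f$ by $3Ht/(8\nu)\ge cTt^2$, so the rule keeps the radius. The next $T$ lower it by $(H/\nu)(t/8-t/8)=0$, so the rule halves it. These are exactly the prescribed radii.

The total path length is at most $4Tt_0$. Thus the steps are unchanged when $g$ is the indicator of the ball of radius $5Tt_0$ around the origin, and $f(x_k)\ge-Ht_0/2$. On the other hand,
$$f(-5Tt_0,0)\le Ht_0\Big(\tfrac14-5\sqrt{T/8}\Big)\le-\tfrac32Ht_0.$$
Every gap is therefore at least $Ht_0$, while $\|\nabla f\|\le2H$. ∎

## Appendix C: Proofs for Sections 5 and 6

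Under both rules, all radii are at most $t_0$.

**Lemma C.1.** *On a problem in $\mathcal N(G,D)$, suppose that during $n$ consecutive steps the radius is halved after every poor step and is otherwise kept. Then the resulting radius is at most $C_1/\sqrt n$, where*
$$C_1^2:=4t_0^2+(GD+2Gt_0)/c.$$

*Proof.* The radii of the poor steps sum to at most $2t_0$. Their squares therefore sum to at most $4t_0^2$, and these steps raise $F$ by at most $2Gt_0$ in total. Each other step lowers $F$ by at least $ct_k^2$, and the initial gap is at most $GD$. So the squares of all $n$ radii sum to at most $C_1^2$, and the resulting radius exceeds none of them. ∎

**Lemma C.2.** *Let $f$ be $L$-smooth. Put $R_k:=\|x_k-x_\star\|$ and $\theta_k:=t_k/\max\{t_k,R_k\}$. Then*
$$\Delta_{k+1}\le(1-\theta_k)\Delta_k+\tfrac L2t_k^2.\tag{9}$$
*After a poor step, $\Delta_{k+1}\le(c+\frac L2)t_kR_k+\frac L2t_k^2$. After a poor step on a problem in $\mathcal S$, also $\Delta_{k+1}\le Bt_k^2$.*

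*Proof.* The point $z=x_k+\theta_k(x_\star-x_k)$ is feasible in (2), so
$$F(x_{k+1})\le M_k(x_{k+1})+\tfrac L2t_k^2\le M_k(z)+\tfrac L2t_k^2\le F(z)+\tfrac L2t_k^2.$$
Convexity gives (9). If $\theta_k=1$, the other claims follow at once.

Otherwise, for a poor step, (9) yields $\Delta_k<(c+\frac L2)t_kR_k$. On $\mathcal S$ we have $R_k^2\le2\Delta_k/\mu$, and hence $\Delta_k\le(2c+L)^2t_k^2/(2\mu)$. In both cases, conclude with $\Delta_{k+1}\le\Delta_k+\frac L2t_k^2$. ∎

On $\mathcal S$, call an index $k$ *balanced* if $\Delta_k\le4Bt_k^2$. By Lemma C.2, the index after a poor step is balanced, whether the radius is kept or halved.

**Lemma C.3.** *On a problem in $\mathcal S$, consider a stretch of iterations that starts at a balanced index $a$, and in which the radius changes only by halving after poor steps. Within the stretch, every index is balanced, any $N$ consecutive steps include a poor one, and $A_{a,k}\le8Bt_a$.*

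*Proof.* A step that is not poor keeps the radius and lowers the gap, so every step preserves balance. If $N$ consecutive steps were not poor, they would share a radius $t$ and lower the gap by at least $Nct^2>4Bt^2$, which is impossible.

Finally, the steps with a given radius $t$ contribute at most $4Bt^2/t$ to $A_{a,k}$, by telescoping. Sum over $t=t_a,t_a/2,\dots$. ∎

### C.1 Proof of Theorem 5.1

(i) Put $C_2:=\max\{D,\sqrt2C_1\}$ and $C_3:=(G+b)C_2$.

**Step 1: The radii at one level.** Every radius $t$ used at level $n$ satisfies
$$\tau(n)\le t\le C_2/\sqrt n.\tag{10}$$
The lower bound is enforced by the rule, and the upper bound is clear for $n=1$. For $n\ge2$, consider the stagnant window of length $n/2$ that ended the previous level. If the floor blocked a halving in it, the radius is less than $2\tau(n/2)\le C_1/\sqrt{n/2}$. Otherwise Lemma C.1 gives the same bound.

**Step 2: Long windows certify small gaps.** A window at level $n$, with anchor $a$ and length $m\le n$, satisfies $A_{a,k}\le b$ for $a\le k<a+m$. Theorem 3.1(ii) and (10) give
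$$\Delta_a\le C_3/\sqrt m.\tag{11}$$

**Step 3: The duration of a level.** Fix $t$, and consider the windows at level $n$ whose first radius is $t$. They are consecutive. Each of them except the last is productive and uses the radius $t$ throughout, so it lowers $F$ by more than $bt$.

There are thus finitely many such windows. Number them $j=0,1,\dots$ from the last one backward. Window $j$ starts with a gap of at least $jbt$, so by (11) and (10) their total length is at most
$$n+\sum_{j\ge1}\min\Big\{n,\frac{C_3^2}{(jbt)^2}\Big\}\le n+\frac{2C_3\sqrt n}{bt}\le\Big(C_2+\frac{2C_3}b\Big)\frac{\sqrt n}t.$$
The first inequality bounds the sum by the integral over $(0,\infty)$.

Summing over the radii $t=t_02^{-i}\ge\tau(n)$ shows that level $n$ lasts at most $2(C_2+2C_3/b)\sqrt n/\tau(n)$ iterations. Hence the levels $1,2,4,\dots,n$ are completed within
$$8\Big(C_2+\frac{2C_3}b\Big)\frac{\sqrt n}{\tau(n)}$$
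iterations. Level $n$ ends with a window of length $n$, whose anchor has a gap of at most $C_3/\sqrt n$ by (11). For general $n$, apply this to the largest power of two not exceeding $n$.

(ii) We first show that $t_k\to0$. Otherwise the radius is eventually constant. Since $F$ is bounded below, only finitely many windows are then productive, and infinitely many steps are poor. The level tends to infinity and the floor tends to zero, so another halving occurs, a contradiction.

Every index after the first poor step is balanced, and eventually $8Bt_k\le b$. By Lemma C.3, all sufficiently late windows are stagnant, so their lengths double. For large $K$, the last window completed by iteration $K$ thus has length $n\ge K/8$.

If the floor blocked a halving in that window, then $t_K<2\tau(n)$. Otherwise the window contains at least $\lfloor n/N\rfloor$ halvings by Lemma C.3, and $t_K\le2t_02^{-n/N}$. The claim follows from $\Delta_K\le4Bt_K^2$. ∎

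### C.2 Proof of Theorem 6.1

For $K\ge3$, the last two epochs completed by iteration $K$ have lengths at least $K/8$. Of any two consecutive epochs, at least one is a halving epoch, and at least one is constant or stagnant.

(i) Consider first a stagnant halving epoch of length $n$. Its first radius is at most $C_1/\sqrt{n/2}$. This is immediate if the preceding epoch was constant, and follows from Lemma C.1 otherwise. Theorem 3.1(ii) then gives a gap of at most $C_3/\sqrt n$ at its first index.

Now consider a constant epoch, with radius $r=t_0/\sqrt n$. We may assume that $\Delta_k>Gr$ throughout it. By (3),
$$M_k(x_{k+1})-M_k(x_\star)\ge\Delta_k-Gr>0.$$
Take $\lambda$ from Lemma 2.2. The subgradient inequality for $M_k$ at $x_{k+1}$, evaluated at $x_k$ and at $x_\star$, gives
$$\lambda r^2\le Gr,\qquad\lambda\langle x_k-x_{k+1},x_{k+1}-x_\star\rangle\ge\Delta_k-Gr.$$
Consequently,
$$\begin{aligned}\|x_{k+1}-x_\star\|^2&=\|x_k-x_\star\|^2-r^2-2\langle x_k-x_{k+1},x_{k+1}-x_\star\rangle\\&\le\|x_k-x_\star\|^2+r^2-2r\Delta_k/G.\end{aligned}$$
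Summing over the epoch shows that some gap in it is at most $G(t_0+D^2/t_0)/(2\sqrt n)$. This proves (i).

**A step common to (ii) and (iii).** In case (ii), let $D$ be the diameter of $\operatorname{dom}g$, and put $B':=(c+\frac L2)D+\frac L2t_0$. By Lemma C.2, a poor step ends with a gap of at most $B't_k$ in case (ii), and at most $Bt_k^2$ in case (iii). All other steps lower the gap.

The gaps are therefore bounded by some $\bar\Delta$. By boundedness of the domain or by strong convexity, the distances $R_k$ are bounded by some $\bar R\ge t_0$.

We claim that every sufficiently long constant epoch contains a poor step. By (9), the gap after its first $n/2$ steps is at most
$$e^{-nr/(2\bar R)}\bar\Delta+\tfrac12L\bar Rr,$$
which tends to zero as $n\to\infty$. If no step were poor, the remaining $n/2$ steps would lower the gap by at least $ct_0^2/2$. This is impossible for large $n$.

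Considering the last poor step of such an epoch, we see that it ends with a gap of at most $B'r$ in case (ii), and at most $Br^2$ in case (iii).

(ii) The inequality $\Delta_k\le2B't_k$ is preserved during halving epochs. It holds after any poor step in such an epoch, and at the end of every sufficiently long constant epoch. If there are only finitely many constant epochs, a poor step follows the last one, because $F$ is bounded below. So in all cases the inequality holds throughout every sufficiently late halving epoch.

In such an epoch, a radius $t$ is used in at most
$$\frac{2B'}{ct}+1\le\frac{2B'/c+t_0}{t}$$
steps. If the epoch has length $n$ and its last step has radius $t$, summing over its radii gives $n\le2(2B'/c+t_0)/t$. The gap before that step is at most $2B't=\mathcal O(1/n)$. This proves (ii).

(iii) A sufficiently long constant epoch ends at a balanced index and has $8Br\le b$. By Lemma C.3, every later epoch is then a stagnant halving epoch. So there are only finitely many constant epochs.

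After the last one, a poor step eventually occurs. From then on, Lemma C.3 shows that all indices are balanced and that the radius is halved at least once every $N$ steps. Hence $\Delta_K\le4Bt_K^2=\mathcal O(4^{-K/N})$. ∎
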